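# A Pointwise Version of the Strong Redundancy-Capacity Theorem, with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Merhav and Feder proved that the capacity $C_n$ of the channel induced by a class of sources essentially bounds from below the expected redundancy of every code, for most sources in the class. We show that it also bounds the redundancy of most sequences. Consider an arbitrary class of memoryless sources over $k$ letters, weighted by the capacity-achieving prior. For every block length and every code, the redundancy falls below $(1-\epsilon)C_n$ with probability at most $2\exp\{-\phi(1-\epsilon)C_n/b\}$, where $\phi(x)=x\ln x-x+1$ and $b=(1+o(1))\ln k$ depends only on $k$. Conversely, some code exceeds $(1+\epsilon)C_n$ with probability at most $2\exp\{-\phi(1+\epsilon)C_n/b\}$ under every source. Both exponents are optimal as $k\to\infty$. Bounds of the same form hold for time-varying sources and for Markov sources with transition probabilities bounded away from zero. It follows that the random coding capacity of these classes is asymptotic to the Shannon capacity whenever $C_n/b\to\infty$.**

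*Index Terms*—**Universal coding, pointwise redundancy, channel capacity, strong converse, Rényi divergence, random coding.**

## I. Introduction

Suppose that a vector $X^n$ is emitted by an unknown member of a class of sources $\{P_\theta,\ \theta\in\Lambda\}$ and is encoded with a length function $L$. The price of not knowing $\theta$ is the *pointwise redundancy* $L(X^n)+\ln P_\theta(X^n)$. Most of the general theory of universal coding concerns the expectation of this random variable. By the redundancy-capacity theorem [7], [9], [18], the minimax value of the expectation is the capacity $C_n$ of the channel from $\theta$ to $X^n$.

Merhav and Feder [13], extending a theorem of Rissanen [17] on parametric families, showed that $C_n$ is unavoidable for most sources. For any code, the sources whose expected redundancy is at most $(1-\epsilon)C_n$ nats have probability at most $e\cdot e^{-\epsilon C_n}$ under the capacity-achieving prior. The same authors later treated an arbitrary prior $w$, with the redundancy of the mixture $P_w$ in the role of $C_n$ [8].

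These theorems leave open the possibility that a code beats the capacity by a wide margin on, say, half of the outputs of every source. Pointwise bounds that exclude this are known when the class has enough structure for explicit calculation. They cover smooth parametric families [3], [6] and most sequences of most finite-state types [19]. The exponential moments of the redundancy are also known for the class of all memoryless sources on a fixed alphabet [20].

For a general class, Barron's lemma [2] reduces the matter to the lower tail of the information density $\ln[P_\theta(X^n)/P_w(X^n)]$. The standard tools for memoryless channels [1], [11], [16] control its fluctuations on the scale $\sqrt n$. This is too coarse for universal coding, where $C_n$ is often of order $\ln n$ or $n^{1/3}$. One exception is the Gaussian location model, where a convexity theorem of Chen [5] implies fluctuations of order at most $\sqrt{C_n}$.

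Is the capacity, then, a lower bound for most sequences when nothing is known about the shape of $\Lambda$? Some restriction on the memory of the sources is needed. Let $P_\theta$ emit $n$ zeros with probability $1/2$, and otherwise a one followed by $\theta\in\{0,1\}^{n-1}$. Then $C_n=\frac{n-1}{2}\ln2$, yet under every source the uniform mixture has zero redundancy with probability $1/2$.

We show in Section II that the answer is affirmative for *every* class of memoryless sources whose capacity is large compared with the logarithm of the alphabet size. The bounds involve $n$ only through $C_n$, and their exponents are optimal for large alphabets. Time-varying and Markov sources are covered as well. The proof, given in Section III, converts a code that does well with a small probability into another code that does almost as well on the average, for all sources at once.

Section IV concerns the second bound of [13], which is stated in terms of a random coding capacity. That capacity was shown in [13] to agree with the Shannon capacity in several examples. We prove the agreement for all the classes above. Examples follow in Section V.

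## II. The Pointwise Capacity Bound

Let $A$ be a finite alphabet, and let $\{P_\theta,\ \theta\in\Lambda\}$ be probability mass functions (PMF's) on $A^n$ that are measurable in $\theta$. Lengths are measured in nats, and the integer length constraint is ignored. Thus a *code* is a function $L$ with $\sum_{x^n}e^{-L(x^n)}\le1$. Its pointwise redundancy is

$$\rho_\theta=L(X^n)+\ln P_\theta(X^n).\tag{1}$$

For a prior $w$, let $P_w=\int w(d\theta)P_\theta$. The redundancy-capacity theorem states that

$$C_n\triangleq\sup_w\int w(d\theta)D(P_\theta\|P_w)=\min_Q\sup_\theta D(P_\theta\|Q).\tag{2}$$

Statements that mention $w^*$ assume, as in [13], that the supremum is attained by a prior $w^*$. In that case $D(P_\theta\|P_{w^*})=C_n$ for $w^*$-almost every $\theta$. We write $\phi(x)=x\ln x-x+1$, and note that $\phi(1\pm\epsilon)\ge\epsilon^2/3$ for $0<\epsilon\le1/2$.

Apart from $C_n$, the class enters our bounds through a single number $b$.

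*Assumption B:* One of the following holds.

- (a) Every $P_\theta$ is i.i.d. In this case put $\ell=\ln|A|$.
- (b) Every $P_\theta$ is a product $\prod_ip_{\theta,i}(x_i)$. Put $\ell=\ln(nS)$, where $S=\max_i\sum_a\sup_\theta p_{\theta,i}(a)\le|A|$.
- (c) Every $P_\theta$ is a product, and $p_{\theta,i}(a)\le e^\ell p_{\theta',i}(a)$ for all $\theta,\theta',i,a$.
- (d) Every $P_\theta$ is a Markov chain, possibly time-varying, whose initial and transition probabilities are all at least $\pi>0$.

In cases (a)–(c), let $b=\ell+1000\sqrt{\ell+1}$. The constant $1000$ has not been optimized. In case (d), $b$ depends only on $\pi$ and is specified at the end of Section III. In cases (b)–(d) the alphabet may vary with $i$.

*Theorem 1:* Let Assumption B hold and let $0<\epsilon\le1/2$.

(i) If $\Theta$ is drawn from $w^*$ and $X^n$ from $P_\Theta$, then for every code

$$\Pr\{\rho_\Theta\le(1-\epsilon)C_n\}\le2\exp\{-\phi(1-\epsilon)C_n/b\}.\tag{3}$$

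(ii) Let $w$ be any prior, let $0<\delta<1$, and put $R_\theta=D(P_\theta\|P_w)-\ln(e/\delta)$. For every code,

$$P_\theta\{\rho_\theta\le(1-\epsilon)R_\theta\}\le\exp\{-\phi(1-\epsilon)R_\theta/b\}\tag{4}$$

for all $\theta$ outside a set $B$ with $w(B)\le\delta$.

(iii) There is a code such that for every $\theta\in\Lambda$

$$P_\theta\{\rho_\theta\ge(1+\epsilon)C_n\}\le2\exp\{-\phi(1+\epsilon)C_n/b\}.\tag{5}$$

Theorem 1 rests on the following result, which involves no prior.

*Theorem 2:* Let Assumption B hold, let $0<\mu\le1$, and put $\lambda=\mu/b$. For every PMF $Q$ on $A^n$ there are PMF's $Q^-$ and $Q^+$ such that, for all $\theta$,

$$\ln E_\theta\left[\frac{Q(X^n)}{P_\theta(X^n)}\right]^\lambda\le-\frac{1-e^{-\mu}}{b}\,\big[D(P_\theta\|Q^-)-\sigma\big],\tag{6}$$

$$\ln E_\theta\left[\frac{P_\theta(X^n)}{Q^+(X^n)}\right]^\lambda\le\frac{e^{\mu}-1}{b}\,\big[D(P_\theta\|Q)+\sigma\big].\tag{7}$$

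Here $\sigma=1$ in case (a), $\sigma=\mu$ in case (b), and $\sigma=0$ in cases (c) and (d).

*Proof of Theorem 1:* Given a code, choose a PMF $Q\ge e^{-L}$, and apply Theorem 2 with $\mu=-\ln(1-\epsilon)$. We use the following consequence of Jensen's inequality, which underlies the bound of [8]:

$$\int w(d\theta)\,e^{D(P_\theta\|P_w)-D(P_\theta\|Q^-)}\le\int w(d\theta)\,E_\theta\frac{Q^-(X^n)}{P_w(X^n)}\le1.\tag{8}$$

Define $F_\theta=-(b/\epsilon)\ln E_\theta e^{-\lambda\rho_\theta}$. By (6), $F_\theta\ge D(P_\theta\|Q^-)-\sigma$, and hence

$$\int w(d\theta)\,e^{D(P_\theta\|P_w)-F_\theta}\le e^\sigma\le e.\tag{9}$$

By Markov's inequality, $F_\theta\ge R_\theta$ outside a set of $w$-measure at most $\delta$. For such $\theta$, the left side of (4) is at most $\exp\{[\mu(1-\epsilon)-\epsilon]R_\theta/b\}$. Since $\epsilon-\mu(1-\epsilon)=\phi(1-\epsilon)$, part (ii) follows.

For $w=w^*$, (9) and the concavity of $x^{\epsilon/b}$ give

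$$Ee^{-\lambda\rho_\Theta}=\int w^*(d\theta)\,e^{-\epsilon F_\theta/b}\le e^{-\epsilon(C_n-1)/b}\le2e^{-\epsilon C_n/b},\tag{10}$$

and (3) follows in the same way.

Finally, let $Q$ attain the minimum in (2), take $\mu=\ln(1+\epsilon)$, and let $L=-\ln Q^+$. By (7),

$$E_\theta e^{\lambda\rho_\theta}\le2e^{\epsilon C_n/b}\quad\text{for all }\theta.\tag{11}$$

Since $\mu(1+\epsilon)-\epsilon=\phi(1+\epsilon)$, Markov's inequality yields (5). ■

*Discussion:* The following remarks describe the scope of Theorem 1.

*Relation to the earlier bounds:* Every class on $A^n$ satisfies (b) if the whole vector is regarded as one letter, so (9) holds in the full generality of [13]. Jensen's inequality gives $F_\theta\le(\mu/\epsilon)E_\theta\rho_\theta$. Letting $\epsilon\to0$ in (9), with $\sigma=\mu$, we recover

$$w\{\theta:E_\theta\rho_\theta\le D(P_\theta\|P_w)-z\}\le e^{-z},$$

which contains Theorem 1 of [13]. The bounds in expectation are thus the endpoint $\epsilon=0$ of (9). The bounds for $\epsilon>0$ locate the redundancy itself at $C_n+O(\sqrt{bC_n})$ as soon as $C_n\gg b$.

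*Optimality:* In case (a), $b\sim\ln|A|$ for large alphabets. Example C shows that neither (3) nor (5) remains true if $b$ is replaced by $\alpha\ln|A|$ with a constant $\alpha<1$. It also shows that the condition $C_n/\ln|A|\to\infty$ cannot be dropped if the probability in (3) is to vanish.

*Other meanings of "most sources":* Suppose that the expected redundancy of every code is known to be at least $R$ outside a set that is small in some sense, such as Lebesgue measure. Applying this to $Q^-$ and using (6) gives (4), with $R-1$ in place of $R_\theta$, outside an equally small set. Thus, under Assumption B, every lower bound of Rissanen's type has a pointwise counterpart.

*Infinite alphabets:* In cases (b) and (c), parts (i) and (ii) extend to standard Borel alphabets. A code is then a probability measure $Q$, with $\rho_\theta=\ln(dP_\theta/dQ)$, and $S$ bounds the integral of an envelope of the letter densities. Indeed, finite quantization increases neither $\ell$ nor $F_\theta$, the latter being a positive multiple of a Rényi divergence. Along nested quantizers that generate the sigma-field, the quantized divergences increase to $D(P_\theta\|P_w)$. Hence (9) follows by monotone convergence.

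## III. The Conversion of Codes

This section proves Theorem 2. The new PMF is obtained by drawing a sequence from $Q$ and redrawing a small fraction of its symbols. Smoothing by redrawing is familiar from reverse hypercontractivity [11], [14], where the fresh symbols come from the true source. That source is unknown here, so we draw them essentially from the predictions of $Q$ itself. The cost is then proportional to the redundancy of $Q$ rather than to $n$. The analysis uses a symbol-by-symbol coupling in the manner of Marton [12].

For $x,y\ge0$, let $d(x\|y)=x\ln(x/y)-x+y$. Thus $\phi(x)=d(x\|1)$, and $D(u\|v)=\sum_ad(u(a)\|v(a))$ for PMF's. Let $H^2(u,v)=\sum_a(\sqrt{u(a)}-\sqrt{v(a)})^2$. We often use the standard inequality

$$d(x\|y)\ge(\sqrt x-\sqrt y)^2.\tag{12}$$

Write $P=P_\theta$. We treat (6) and (7) together by considering pairs of PMF's $(U,V)$ in two *modes*.

- Lower mode: $U=P$, $\ 1+\eta=\mu/(1-e^{-\mu})$, $\ c=1/(1-e^{-\mu})$.
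- Upper mode: $V=P$, $\ 1+\eta=(e^\mu-1)/\mu$, $\ c=1/\mu$.

In both modes,

$$\mu/2\le\eta\le\mu,\qquad1/\mu\le c\le2/\mu.\tag{13}$$

*Proposition 1:* For each mode and each $Q$ there is a PMF $\tilde Q$ such that

$$D(U\|\tilde Q)\le(1+\eta)D(V\|Q)+c(b-1)\big[D(U\|P)+D(V\|P)\big]+\sigma\tag{14}$$

for all $\theta$ and all pairs $(U,V)$ of that mode. In case (a), $U$ and $V$ are required to be exchangeable.

*Proof of Theorem 2:* In case (a), first average $Q$ over all permutations of the coordinates. This does not decrease the left side of (6), by concavity, and it does not increase $D(P\|Q)$. Average $\tilde Q$ in the same way, which preserves (14) by convexity. The PMF's chosen below are then exchangeable.

In the lower mode, we may assume that $\sum P^{1-\lambda}Q^\lambda>0$. Take $V\propto P^{1-\lambda}Q^\lambda$ and divide (14) by $cb$. This gives

$$\frac{1-e^{-\mu}}{b}\big[D(P\|\tilde Q)-\sigma\big]\le\lambda D(V\|Q)+(1-\lambda)D(V\|P)=-\ln\sum P^{1-\lambda}Q^\lambda,$$

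which is (6).

In the upper mode, we may assume that $D(P\|Q)<\infty$. Then (14) with $U=P$ shows that $P\ll\tilde Q$. For $U\propto P^{1+\lambda}\tilde Q^{-\lambda}$,

$$\ln\sum P^{1+\lambda}\tilde Q^{-\lambda}=\lambda D(U\|\tilde Q)-(1+\lambda)D(U\|P),$$

and (7) follows on multiplying (14) by $\lambda$. ■

We need three lemmas for Proposition 1. The first bounds the cost of redrawing one symbol.

*Lemma 1:* Let $p,r,u,v$ be PMF's on a finite set, with $u=p$ in the lower mode and $v=p$ in the upper mode. Assume that $p\ll r$ and $\Delta=D(u\|p)+D(v\|p)<\infty$. Let $0<t<1$, $0<\kappa\le1$, $l\ge0$, and

$$K(x|y)=(1-t)1\{x=y\}+t\,r(x).$$

There is a PMF $\gamma(y,x)$, with marginals $v(y)$ and $u(x)$, such that

$$D(\gamma\|v\times K)\le(\kappa\eta+8t)D(v\|r)+\Big(\frac{cl}{\kappa}+\frac{17}{t}\Big)\Delta+\sum_au(a)\Big[\ln\frac{p(a)}{r(a)}-l\Big]_+.\tag{15}$$

*Proof:* Let $f=\min(u,v)$, $u'=u-(1-t)f$, and $v'=v-(1-t)f$. The functions $u'$ and $v'$ have the same total mass $t'\ge t$. Set

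$$\gamma(y,x)=(1-t)f(y)1\{x=y\}+v'(y)u'(x)/t'.$$

Apply the log-sum inequality to the two terms of $\gamma$ and the two terms of $r\times K$. After rearrangement,

$$D(\gamma\|r\times K)\le\sum_a\big[(1-t)d(f\|r)+d(v'\|tr)+d(u'\|tr)\big]-d(t'\|t),$$

where the functions are evaluated at $a$. At each letter, one of $u',v'$ equals $tf$ and the other equals $tz$, where $z=f+|u-v|/t$. By the chain rule, therefore,

$$D(\gamma\|v\times K)\le\sum_a\big[d(f\|r)+t\,d(z\|r)-d(v\|r)\big].\tag{16}$$

It suffices to compare (16) with (15) letter by letter. By homogeneity we may take $r(a)=1$. From now on $u,v,p,f,z$ are numbers, $\Delta=d(u\|p)+d(v\|p)$, and $h=|u-v|$. We must bound $G-\phi(v)$, where $G=\phi(f)+t\phi(z)$. If $p=0$, then $u=v=0$ and $G-\phi(v)=t\phi(v)$. So let $p>0$. We use the identities

$$\phi(x)=\phi(p)+(x-p)\ln p+d(x\|p),\tag{17}$$

$$d(f+h\|f)=h^2\int_0^1\frac{(1-\xi)\,d\xi}{f+\xi h},\qquad d(f\|f+h)=h^2\int_0^1\frac{\xi\,d\xi}{f+\xi h}.\tag{18}$$

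Both integrals decrease with $h$. If $p=f$, this gives $d(z\|p)\le\Delta/t^2$. If $p=f+h$, then (18) gives $d(z\|p)\le h^2/(2pt^2)\le\Delta/t^2$ as well. Applying (17) at $z$ and at $f$, we obtain

$$G\le(1+t)\phi(f)+h\ln p+\Delta/t.\tag{19}$$

Suppose first that $u\le v$. By (17), $\phi(u)+h\ln p\le\phi(v)+\Delta$. Also $\phi(u)\le8\phi(v)+8\Delta$. This is clear if $u\ge1$, and otherwise it follows from $\phi(u)\le(1-u)^2\le4(1-\sqrt u)^2$ and (12). Hence $G-\phi(v)\le8t\phi(v)+10\Delta/t$, which suffices.

Suppose next that $u>v$. If $p\le1$, then (19) already suffices, so let $p>1$. The inequality $d(x\|p)\ge\xi x-p(e^\xi-1)$ holds for all real $\xi$. Take $(x,\xi)=(v,-\mu)$ in the lower mode and $(x,\xi)=(u,\mu)$ in the upper mode. In both modes the result is $h\le\eta v+c\Delta$. Apply this to the pair $(v+h/\kappa,\,v)$ in place of $(u,v)$. By (18), the replacement multiplies $\Delta$ by at most $\kappa^{-2}$, so

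$$h\le\kappa\eta v+c\Delta/\kappa.\tag{20}$$

Put $\beta=\phi(p)/p$ and $J=h(1-1/p)$. Then $0\le\beta\le\ln p$ and $h\ln p=h\beta+J$. By (17),

$$\phi(v)\ge\beta v-(p-v)(1-1/p)\ge\beta v-J.$$

Multiplying (20) by $\min(\beta,l)$ and using $\kappa\eta\le1$, we find

$$h\ln p\le\kappa\eta\,\phi(v)+cl\Delta/\kappa+u[\ln p-l]_++2J.$$

Finally, since $1<p\le u$, (12) gives

$$J\le4(\sqrt u-\sqrt v)(\sqrt u-1)\le4\sqrt\Delta\,\big(\sqrt\Delta+\sqrt{\phi(v)}\big)\le t\phi(v)+8\Delta/t.$$

Substitution in (19) completes the proof. ■

To keep $p/r$ under control, we shall add a little of an auxiliary PMF $g$ to the prediction $q$ of $Q$.

*Lemma 2:* Let $q,g,v$ be PMF's with $v\ll q$, let $s,\omega\in(0,1]$, and let $r=(q+s^2\omega g)/(1+s^2\omega)$. Then

$$(1-2s)D(v\|r)\le D(v\|q)+s\omega H^2(q,g).$$

*Proof:* Put $\alpha=s^2\omega$, and let $\psi=q/r-1$ on the support of $r$. Then $\psi\le\alpha\le s$ and $\sum r\psi=0$. The Cauchy–Schwarz inequality gives $(\sqrt q+\sqrt g)^2\le(1+1/\alpha)(q+\alpha g)$, and so $\sum r\psi^2\le\alpha H^2(q,g)$. Therefore

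$$\begin{aligned}D(v\|r)-D(v\|q)&\le\sum(v-r)\psi\\&=\sum(\sqrt v-\sqrt r)^2\psi+2\sum(\sqrt v-\sqrt r)\sqrt r\,\psi\\&\le2sH^2(v,r)+(\alpha/s)H^2(q,g).\end{aligned}$$

Now use (12). ■

The last lemma is needed only in case (a), where it removes the dependence of $b$ on $n$. Let $N_i(a)$ be the number of occurrences of $a$ in $X^i$, let $k=|A|$, and let $m=2+\ln k$.

*Lemma 3:* If $P$ is i.i.d. with marginal $p$, then for every PMF $U\ll P$, every $i\le n$, and every $a$,

$$E_U\Big(\sqrt{N_i(a)}-\sqrt{ip(a)}\Big)^2\le2D(U\|P)+2\ln3.\tag{21}$$

Moreover,

$$E_U\sum_{i=1}^n\Big[\ln\frac{i\,p(X_i)}{4mN_i(X_i)}\Big]_+\le D(U\|P)+e^{-2}.\tag{22}$$

*Proof:* We use $E_UT\le D(U\|P)+\ln E_Pe^T$. By the Chernoff bound and (12), the square in (21) exceeds $z$ with $P$-probability at most $2e^{-z}$. If $T$ is half of that square, then $E_Pe^T\le3$, which proves (21).

Let $Z_a=\max_{0\le i\le n}[ip(a)/2-N_i(a)]$. If the $j$th occurrence of $a$ is at time $i$, then $ip(a)\le4\max(j,Z_a)$. Since $\sum_{j\ge1}[\ln(x/j)]_+\le[x-1]_+$, the sum in (22) is at most

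$$T=\sum_a[Z_a/m-1]_+.$$

Given levels $z_a\ge0$, stop each process $ip(a)/2-N_i(a)$ when it is first at least $z_a$. The exponential of the sum of the stopped processes is a $P$-supermartingale, because $e^{p(F)/2}[1-(1-e^{-1})p(F)]\le1$ for every $F\subseteq A$. Hence

$$P\{Z_a\ge z_a\text{ for all }a\}\le e^{-\sum_az_a}.$$

Write $e^{[Z_a/m-1]_+}=1+\int_m^\infty m^{-1}e^{z/m-1}1\{Z_a\ge z\}\,dz$ and expand the product over $a$. It follows that

$$E_Pe^T\le\Big(1+\frac{e^{-m}}{m-1}\Big)^k\le\exp(e^{-2}).\qquad■$$

*Proof of Proposition 1 in cases (a)–(c):* Set

$$s=\frac1{26\sqrt{\ell+1}},\qquad t=\frac{s\mu}2,\qquad\kappa=1-13s.$$

Given a past $(y^{i-1},x^{i-1})$, let $q_i=Q(\cdot|y^{i-1})$, defined arbitrarily if $Q(y^{i-1})=0$. Choose $g_i,\omega_i,l_i$ as follows.

- In case (a), with the counts taken from $x^{i-1}$,
$$g_i(a)=\frac{N_{i-1}(a)+1}{i-1+k},\qquad\omega_i=\frac{i-1+k}{nk},\qquad l_i=\ln\frac{8mnk}{s^2i}.$$
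- In case (b), $g_i\propto\sup_\theta p_{\theta,i}$, $\ \omega_i=1/n$, and $l_i=\ell+\ln(2/s^2)$.
- In case (c), $g_i$ minimizes $H(q_i,\cdot)$ over the closure of $\{p_{\theta,i}:\theta\in\Lambda\}$, $\ \omega_i=1$, and $l_i=\ell+\ln(2/s^2)$.

Form $r_i$ from $q_i,g_i,\omega_i$ as in Lemma 2, and $K_i$ from $r_i$ as in Lemma 1. For $i=1,\dots,n$, draw $Y_i$ from $q_i$ and then $X_i$ from $K_i(\cdot|Y_i)$. Let $\tilde Q$ be the law of $X^n$. It does not depend on $\theta$, $U$, or $V$.

Now fix $\theta,U,V$ for which the right side of (14) is finite. Write $p_i=p_{\theta,i}$, $u_i=U(\cdot|x^{i-1})$, $v_i=V(\cdot|y^{i-1})$, and $\Delta_i=D(u_i\|p_i)+D(v_i\|p_i)$. Since $r_i\ge s^2\omega_ig_i/2$, we have $p_i\ll r_i$.

Define a second process by drawing $(Y_i,X_i)$ from the coupling $\gamma_i$ of $v_i$ and $u_i$ given by Lemma 1. Expectations below refer to this process. Under it $X^n\sim U$ and $Y^n\sim V$, so

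$$\sum_iE\Delta_i=\Delta\triangleq D(U\|P)+D(V\|P).$$

Data processing and the chain rule, applied to the two processes, give

$$D(U\|\tilde Q)\le D(V\|Q)+\sum_iE\,D(\gamma_i\|v_i\times K_i).\tag{23}$$

Let $e_i=\omega_iH^2(p_i,g_i)$ in cases (a) and (b). In case (c) let $e_i=0$, and note that $H(q_i,g_i)\le H(q_i,p_i)$. In all cases, the triangle inequality and (12) give

$$\omega_iH^2(q_i,g_i)\le3[D(v_i\|q_i)+\Delta_i+e_i].$$

Since $(1-5s)(1+3s)\le1-2s$, Lemma 2 yields

$$(1-5s)D(v_i\|r_i)\le D(v_i\|q_i)+3s(\Delta_i+e_i).$$

By (13), $\kappa\eta+8t\le(1-5s)\eta$ and $17/t\le34c/s$. Also $1/\kappa\le1+26s$. Inserting (15) into (23), we obtain

$$D(U\|\tilde Q)\le(1+\eta)D(V\|Q)+c\sum_i\Big[(1+26s)l_i+\frac{34}s\Big]E\Delta_i+3s\eta\Big(\Delta+\sum_iEe_i\Big)+\Omega,\tag{24}$$

where $\Omega=\sum_iE\,[\ln(p_i(X_i)/r_i(X_i))-l_i]_+$. Let $\bar l$ denote the average of the $l_i$.

In cases (b) and (c), $l_i=\bar l$ and $p_i\le e^{l_i}r_i$, so $\Omega=0$. Also $3s\eta\sum_iEe_i\le\sigma$, because $H^2\le2$.

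In case (a), $r_i(X_i)\ge s^2N_i(X_i)/(2nk)$, so (22) gives $\Omega\le\Delta+e^{-2}$. By the triangle inequality in the plane,

$$e_i\le\frac1{nk}\sum_a\Big[\big(\sqrt{(i-1)p(a)}-\sqrt{N_{i-1}(a)}\big)^2+\big(\sqrt{kp(a)}-1\big)^2\Big].$$

Hence (21) gives $\sum_iEe_i\le2\Delta+5$. The constant terms in (24) total at most $15s+e^{-2}<1$. By exchangeability, the conditional entropies of $X_i$ given $X^{i-1}$ and of $Y_i$ given $Y^{i-1}$ are nonincreasing in $i$, so $E\Delta_i$ is nondecreasing. As $l_i$ decreases, Chebyshev's sum inequality gives $\sum_il_iE\Delta_i\le\bar l\Delta$.

Since $9s\eta+1\le c/s$, in all three cases

$$D(U\|\tilde Q)\le(1+\eta)D(V\|Q)+c\big[(1+26s)\bar l+35/s\big]\Delta+\sigma.\tag{25}$$

From $n!\ge(n/e)^n$ we get

$$\bar l\le\ell+\ln\frac{8e(2+\ell)}{s^2}\le\ell+11\sqrt{\ell+1}.$$

The bracket in (25) is therefore at most $\ell+933\sqrt{\ell+1}\le b-1$. ■

For Markov sources we apply case (c) repeatedly, conditioning in turn on two interlaced sets of positions. The entropy contraction below is a one-dimensional relative of the even/odd factorization of Caputo and Parisi [4]. Adding up costs along an exponentially convergent evolution is an idea of Otto and Villani [15].

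*Proof of Proposition 1 in case (d):* Let $\tau$ be the least positive integer with $(1-\pi)^\tau\le\pi/24$. Let $I_j$ be the set of positions $1\le i\le n$ congruent to $j\tau$ modulo $2\tau$. Starting from a PMF $W_0$, let $W_j$ have the same marginal on $I_j$ as $W_{j-1}$, and the same conditional law given $X_{I_j}$ as $P$. Put $D_j=D(W_j\|P)$. The chain rule gives $D_{j-1}=D_j+D(W_{j-1}\|W_j)$. We claim that

$$D_{j+1}\le D_j/4,\qquad j\ge1.\tag{26}$$

Let $\nu_i\ge\pi$ be the marginal of $X_i$ under $P$. Each transition contracts total variation by a factor of at most $1-\pi$. Hence $P(x_i|x_{i'})/\nu_i(x_i)$ lies within $1/24$ of $1$ whenever $i-i'\ge\tau$. By Bayes' rule,

$$P(x_i|x_{i-\tau},x_{i+\tau})\ge\frac{(23/24)^2}{25/24}\,\nu_i(x_i)\ge\tfrac78\,\nu_i(x_i).$$

Here and below, positions outside $\{1,\dots,n\}$ are omitted. By convexity and data processing, this channel contracts divergence by a factor of at most $1/8$. For $i\in I_{j+1}$, it is the conditional law of $X_i$ given $(X^{i-2\tau},X_{i-\tau},X_{i+\tau})$ under both $W_j$ and $P$. Writing $\mathcal D(\cdot|\cdot)$ for conditional divergences of $W_j$ from $P$, we get

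$$D_{j+1}\le\sum_{i\in I_{j+1}}\mathcal D(X_i|X^{i-2\tau})\le\frac18\sum_{i\in I_{j+1}}\mathcal D\big(X_{i-2\tau+1}^{i+\tau}\,\big|\,X^{i-2\tau}\big)\le\frac{D_j}4.$$

The first step uses the chain rule along $I_{j+1}$, the Markov property of $P$, and convexity. The last step holds because each position lies in at most two of the windows. This proves (26). Consequently $W_j\to P$ and $D(W_{j-1}\|W_j)\le4^{2-j}D_0$.

Given $X_{I_j}$, the blocks into which $I_j$ cuts the remaining positions are independent under every source. Each value of a block has conditional probability at least $\pi^{2\tau}$. So case (c) applies, with the blocks as letters and $\ell=2\tau\ln(1/\pi)$. Let $b'=\ell+1000\sqrt{\ell+1}$, and define $b=200b'$.

Let $T_j$ be the map on PMF's that keeps the marginal on $I_j$ and converts each conditional PMF as in case (c), with parameter $\mu_j=2^{-j-2}\mu$. This map depends neither on $\theta$ nor on $W_0$. In the lower mode, (13), (14), and the chain rule give, for every $Q'$,

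$$D(W_j\|T_jQ')\le(1+\mu_j)D(W_{j-1}\|Q')+\frac{2b'}{\mu_j}\,4^{2-j}D_0.\tag{27}$$

In the upper mode, (27) holds with $W_j$ and $W_{j-1}$ interchanged. We have $\prod_j(1+\mu_j)\le1+\mu/2\le\min(1+\eta,\,3/2)$, and the last terms of (27) sum to $128b'D_0/\mu$.

In the lower mode, take $W_0=V$ and $Q_J=T_J\cdots T_1Q$. Iterating (27),

$$D(W_J\|Q_J)\le(1+\eta)D(V\|Q)+192\,cb'D(V\|P).$$

In the upper mode, take $W_0=U$ and $Q_J=T_1\cdots T_JQ$. Then

$$D(U\|Q_J)\le(1+\eta)D(W_J\|Q)+192\,cb'D(U\|P).$$

In this mode we may assume that $Q>0$, since otherwise $D(P\|Q)=\infty$. Then $D(W_J\|Q)\to D(P\|Q)$. In either mode, let $\tilde Q$ be a limit point of $Q_J$. Lower semicontinuity of the divergence gives (14). ■

## IV. The Random Coding Capacity

We recall a definition from [13]. Draw $\Theta_1,\dots,\Theta_M$ independently from $w$, and draw $X^n$ from $P_{\Theta_1}$. Let $\bar P_e(M,n,w)$ be the probability that $P_{\Theta_j}(X^n)\ge P_{\Theta_1}(X^n)$ for some $j\ge2$. The random coding capacity $C_R(n,\delta,w)$ is the logarithm of the largest $M$ with $\bar P_e(M,n,w)\le\delta$. In general it can be far below $C_n$, as in the example of the Introduction.

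*Theorem 3:* Let Assumption B hold and let $0<\epsilon\le1/2$. If $\ln M\le(1-\epsilon)C_n$, then

$$\bar P_e(M,n,w^*)\le2\exp\{-\phi(1-\epsilon)C_n/b\}.\tag{28}$$

If $\ln M\ge(1+\epsilon)C_n$, then for any $M$ sources in the class and any decision rule, the average probability $P_c$ of a correct decision satisfies

$$P_c^{1+1/b}\le2\exp\{-\phi(1+\epsilon)C_n/b\}.\tag{29}$$

Consequently, if $C_n/b\to\infty$ and $\delta\in(0,1)$ is fixed, then both $C_R(n,\delta,w^*)$ and $\sup_wC_R(n,\delta,w)$ equal $C_n+O(\sqrt{bC_n})$.

*Proof:* Let $L=-\ln P_{w^*}$. Given $(\Theta_1,X^n)$, Markov's inequality shows that each competitor causes an error with probability at most $e^{-\rho_{\Theta_1}}$. Thus

$$\bar P_e\le E\min\{1,Me^{-\rho_{\Theta_1}}\}\le M^\lambda Ee^{-\lambda\rho_{\Theta_1}},$$

and (10) gives (28).

For (29), take $Q^+$ and $\lambda$ as in (11). Let $\Omega_j$ be the decision region of the $j$th source $P_j$. By Hölder's inequality,

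$$P_c^{1+\lambda}\le\Big[\frac1M\sum_j\sum_{x^n}\frac{P_j(x^n)^{1+\lambda}}{Q^+(x^n)^\lambda}\Big]\Big[\frac1M\sum_jQ^+(\Omega_j)\Big]^\lambda\le2e^{\epsilon C_n/b}M^{-\lambda}.$$

Since $\lambda\le1/b$, this gives (29). For the last assertion, let $\epsilon$ be a sufficiently large multiple of $\sqrt{b/C_n}$, the multiple depending only on $\delta$. ■

Thus the two capacities of [13] agree to first order for all these classes. In channel terms, Theorem 3 is a coding theorem with a strong converse under an arbitrary constraint on the input sequences. In cases (a), (c), and (d), with $b$ fixed, it applies however slowly $C_n$ tends to infinity.

## V. Examples

### A. Memoryless Families

Let the alphabet be fixed, and let $\Lambda$ be any subset of the probability simplex. It may be a fractal, or it may accumulate at the boundary. By case (a), the threshold of the pointwise redundancy is $C_n+O(\sqrt{C_n})$ whenever $C_n\to\infty$. If the alphabet grows polynomially with $n$, the threshold is $(1+o(1))C_n$ for every class with $C_n/\ln n\to\infty$.

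For densities bounded above and below by positive constants, the lower bounds hold by case (c), with $b$ independent of $n$. For a Lipschitz ball of such densities on $[0,1]$, $C_n$ has order $n^{1/3}$ [10]. No code can then save more than $O(n^{1/6})$ nats relative to $C_n$ with probability bounded away from zero under $w^*$.

### B. Piecewise-Fixed and Arbitrarily Varying Sources

Let $P_\theta(x^n)=\prod_ip(x_i|s_i)$, where $\theta=s^n$ ranges over an arbitrary set of state sequences. If $p(x|s)\ge\pi>0$, then case (c) holds with $\ell=\ln(1/\pi)$. This includes a single switch between two such sources, where $C_n\sim\ln n$ [13]. It also includes samples of an arbitrary class of binary functions, taken at arbitrary inputs and observed through a binary symmetric channel.

If some $p(x|s)$ vanish, case (b) gives the threshold $(1+o(1))C_n$ provided that $C_n/\ln n\to\infty$. Sources that switch between transition matrices with entries at least $\pi$ fall under case (d). So do chains of any fixed higher order with such transition probabilities, after consecutive symbols are grouped.

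### C. An Extremal Class

Let $A=\{0\}\cup(\{1,\dots,n\}\times\{1,\dots,h\})$ and $\Lambda=\{1,\dots,h\}^n$, and fix $0<\nu<n$. Let $P_\theta$ be i.i.d. with

$$p_\theta(0)=1-\nu/n,\qquad p_\theta(j,\theta_j)=\nu/n^2,\quad j=1,\dots,n.$$

Let $T$ be the number of distinct nonzero letters in $X^n$. Each of them reveals one coordinate of $\theta$, so for the uniform prior $w$,

$$\ln[P_\theta(X^n)/P_w(X^n)]=T\ln h.$$

The law of $T$ depends on neither $\theta$ nor $h$. Hence $w$ achieves capacity, $C_n=(ET)\ln h$, and $C_n/b\to ET$ as $h\to\infty$. For the code $-\ln P_w$ and every $\theta$,

$$P_\theta\{\rho_\theta\le(1-\epsilon)C_n\}=\Pr\{T\le(1-\epsilon)ET\}.\tag{30}$$

For an arbitrary code, the Kraft and Markov inequalities give $P_w\{L\le-\ln P_w-\ln h\}\le1/h$. Therefore

$$\max_\theta P_\theta\{\rho_\theta\ge(1+\epsilon)C_n\}\ge\Pr\{T\ge(1+\epsilon)ET+1\}-1/h.\tag{31}$$

As $n\to\infty$, $T$ converges in law to a Poisson variable with mean $\nu$, and $ET\to\nu$. Let $h$, then $n$, and then $\nu$ tend to infinity. By Cramér's theorem, the right sides of (30) and (31) are $\exp\{-(1+o(1))\nu\phi(1-\epsilon)\}$ and $\exp\{-(1+o(1))\nu\phi(1+\epsilon)\}$, respectively. These are the exponents in (3) and (5).

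If instead $n$ and $\nu$ stay fixed while $h\to\infty$, then $C_n$ tends to infinity in proportion to $\ln|A|$. The mixture code nevertheless has zero redundancy with probability $(1-\nu/n)^n$ under every source.
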